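# Maximum bias of multi-stage penalized M-estimators

Claude

*Autonomous unpublished manuscript*

We ask how much robustness is gained by computing a penalized M-estimator in several stages. In Gaussian linear regression with a fraction $\varepsilon$ of arbitrary outliers, minimizing a loss of the residuals once leaves a bias of order $\sqrt\varepsilon$. We prove that the minimax bias of $k$ such minimizations is of order $\varepsilon^{1-2^{-k}}$. The lower bound allows nonconvex penalties, and losses and penalties that adapt to all earlier stages. The upper bound is dimension-free and is attained by an explicit weighted absolute loss. Thus a second stage improves $\sqrt\varepsilon$ to $\varepsilon^{3/4}$, and about $\log_2\log(1/\varepsilon)$ stages are necessary and sufficient to reach order $\varepsilon$. We also show that in high dimensions leverage weights cannot replace the second stage.

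*Keywords:* contamination; leverage points; minimax bias; robust statistics; two-stage estimators

## 1. Introduction

Many sparse estimators are computed in stages. The adaptive lasso (Zou [19]) builds its penalty from a pilot estimate, and its robust versions are often iterated (Pan *et al.* [14]). Avella-Medina [2] placed such procedures in a general class of two-stage penalized M-estimators, in which the pilot may enter both the loss and the penalty. Extending Zhelonkin *et al.* [18], he showed that under smoothness conditions the influence function of the second stage is an affine function of that of the first. In this description the pilot is one more channel through which outliers act.

The theory of maximum bias suggests a similar conclusion. Under elliptical designs, estimators that minimize a monotone measure of the size of the residuals have a bias of order at least $\sqrt\varepsilon$ (Martin *et al.* [13], Yohai and Zamar [17]). The second stage of an MM-estimator typically increases the maximum bias of the first (Berrendero *et al.* [3]). Leverage weights make the bias linear in $\varepsilon$, but the slope of a locally linear estimator grows like the square root of the dimension (He and Simpson [10]). For sparse regression, Chen *et al.* [5] showed that convex losses of the residuals fail when the covariates are corrupted.

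A dimension-free bias of order $\varepsilon$ is attained by procedures of a different kind, such as projection estimators (Maronna and Yohai [12]) and the deepest fit (Rousseeuw and Hubert [15], Gao [7]). They assess each candidate by a supremum over all directions. The filtering algorithm of Diakonikolas *et al.* [6], which is optimal up to a logarithm, also searches over directions.

We study whether the dependence on a pilot can be used to *reduce* the bias, and by how much at best. There are three main findings. First, a suitable further stage turns a pilot error $\Delta$ into an error of order $\sqrt{\varepsilon\Delta}$. Hence $k$ stages achieve $\varepsilon^{1-2^{-k}}$, and $\lceil\log_2\log_2 n\rceil$ stages achieve the finite-sample minimax rate for sparse regression. Second, the exponent $1-2^{-k}$ is optimal for every $k$ in a broad class of residual-based procedures. To our knowledge, neither bound was known for any $k\ge2$. Third, we find the minimax bias of one-stage sparse estimators with arbitrary leverage weights. In high dimensions it is again of order $\sqrt\varepsilon$.

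Section 2 defines the class of estimators and states the main theorem. Section 3 constructs estimators that attain the bound, and Section 4 compares them with bounded influence estimators. Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2. Multi-stage penalized M-estimators and maximum bias

### 2.1. Background

Let $Z=(y,x)\in\mathbb R\times\mathbb R^d$. Under the model $F_\theta$,
$$y=x^T\theta+u,\qquad x\sim N(0,I_d),\quad u\sim N(0,1),$$
with $x$ and $u$ independent. We write $E_\theta$ for the expectation under $F_\theta$, $\Theta_s$ for the vectors with at most $s$ nonzero coordinates, and
$$\mathcal F_\varepsilon(\theta)=\{(1-\varepsilon)F_\theta+\varepsilon H: H\text{ arbitrary}\}.$$
The residual of a candidate $a\in\mathbb R^d$ is $r_a=y-x^Ta$. The norm $|\cdot|$ is Euclidean. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

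A *$k$-stage penalized M-estimator* computes $a_1,\dots,a_k$ in turn. Given $a_1,\dots,a_{j-1}$, stage $j$ minimizes
$$\Lambda_j(a;G)=E_G\big[\rho_j(r_a;\,y,r_{a_1},\dots,r_{a_{j-1}};\,a,a_1,\dots,a_{j-1})\big]+p_j(a;a_1,\dots,a_{j-1}).\tag{2.1}$$
For $k=2$ this is the scheme (3.1)–(3.2) of [2], with losses that see an observation through its response and its residuals. We call $(a_1,\dots,a_k)$ an *$\eta$-solution at $G$* if $\Lambda_j(a_j;G)\le\inf_a\Lambda_j(a;G)+\eta$ for every $j$.

### 2.2. Minimax bias

We consider all estimators that satisfy the following conditions for some finite $M$ and $A$.

(A1) Each $\rho_j$ is measurable. In its first argument it is $M$-Lipschitz, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. For fixed parameters, $\rho_j(0;\cdot)$ grows at most linearly.

(A2) Each $p_j(\cdot\,;a_1,\dots,a_{j-1})$ takes values in $(-\infty,\infty]$, is finite somewhere, and is infinite for $|a|>A$. The criterion $\Lambda_j(\cdot\,;G)$ is bounded below whenever $G$ has a finite first moment.

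Condition (A1) asks for a bounded score that has the sign of the current residual. Condition (A2) asks for a bounded search region, which may be arbitrarily large. We assume no convexity, symmetry or equivariance, and no continuity in the pilots.

**Example 1.** On a bounded parameter set, the class contains Huber, absolute deviation and biweight regression with lasso, scad, group or $\ell_0$ penalties. It contains their adaptive and iteratively reweighted versions. It also contains refits with bounded observation weights computed from all earlier residuals.

Minimizers of (2.1) need not exist or be unique. We therefore define the maximum bias through a vanishing optimization tolerance:
$$B(\varepsilon)=\lim_{\eta\downarrow0}\ \sup|a_k-\theta|.\tag{2.2}$$
The supremum is over $\theta\in\Theta_s$ with $|\theta|\le1$, over $G\in\mathcal F_\varepsilon(\theta)$ with a finite first moment, and over $\eta$-solutions at $G$. Let $B_k(\varepsilon)$ be the infimum of (2.2) over all $k$-stage estimators satisfying (A1)–(A2). These estimators may depend on $\varepsilon$, $s$ and $d$.

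**Theorem 1.** *For all $\varepsilon\in(0,1)$, $k\ge1$ and $2k+1\le s\le d$,*
$$c\,64^{-k}\,\varepsilon^{1-2^{-k}}\le B_k(\varepsilon)\le C\,\varepsilon^{1-2^{-k}}.$$

The successive orders are $\varepsilon^{1/2},\varepsilon^{3/4},\varepsilon^{7/8},\dots$. The upper bound is at most $2C\varepsilon$ once $2^k\ge\log_2(1/\varepsilon)$. Conversely, if $s\ge2k+1$ and $B_k(\varepsilon)=O(\varepsilon)$, then $2^{-k}\log(1/\varepsilon)=O(k)$. This forces $k\ge(1-o(1))\log_2\log(1/\varepsilon)$.

The lower bound follows from a stronger statement, which shows that processing the $k$ outputs afterwards cannot help.

**Proposition 1.** *Assume (A1)–(A2) and $d\ge2k+1$. For every $\varepsilon\in(0,1)$ and $\eta>0$ there are unit vectors $\theta,\theta'\in\Theta_{2k+1}$ with*
$$|\theta-\theta'|\ge c\,64^{-k}\varepsilon^{1-2^{-k}},$$
*and distributions $G\in\mathcal F_\varepsilon(\theta)$ and $G'\in\mathcal F_\varepsilon(\theta')$ with finite first moments, that have a common $\eta$-solution $(a_1,\dots,a_k)$.*

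The bound does not depend on $\eta$, $M$ or $A$. Its proof uses the classical device of placing leverage points on a wrong fit [13]. The difficulty is to repeat this device against unknown losses without disturbing the earlier outputs.

The exponent has a geometric origin. Suppose that a sphere of parameters of radius $R$ is compatible with the outputs so far. A mass of order $\varepsilon$ can force the same next output on the rim of a cap of depth of order $\varepsilon$. That rim is a sphere of radius of order $\sqrt{\varepsilon R}$.

## 3. Estimators that attain the bound

### 3.1. Gaussian design

Given a pilot $b$, define
$$L(Z;a,b)=\big(|r_a|-|r_b|\big)\min\Big\{1,\frac{|a-b|}{|r_a-r_b|}\Big\},\tag{3.1}$$
with $L=0$ when $r_a=r_b$. This is an absolute loss with the Mallows-type weight $\min\{1,1/|x^Tv|\}$, where $v=(a-b)/|a-b|$. Leverage is thus measured only along the proposed move. Robustified differences of losses also underlie the min–max estimators of Audibert and Catoni [1] and Lecué and Lerasle [11]. Here the comparison point is fixed, and there is no inner maximization.

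To treat distributions and samples together, let $D_s(G,F)=\sup|G(U)-F(U)|$. The supremum is over intersections $U$ of two open halfspaces, each involving $y$ and at most $2s$ coordinates of $x$. Clearly $D_s(G,F_\theta)\le\varepsilon$ on $\mathcal F_\varepsilon(\theta)$. We measure the shrinkage caused by a penalty through the following condition.

(P) The penalty is infinite outside $\Theta_s$, is finite at $\theta$, and satisfies $p(\theta)\le p(a)+\lambda\min\{|a-\theta|,1\}$ for all $a$.

A constraint to any subset of $\Theta_s$ containing $\theta$ has $\lambda=0$. For the lasso or scad with tuning parameter $\lambda_0$, take $s=d$ and $\lambda=\lambda_0\sqrt{s_0}\max\{1,|\theta|\}$, where $s_0$ is the sparsity of $\theta$.

**Lemma 1.** *Let $b\in\Theta_s$, $\Delta=|b-\theta|$ and $D_s(G,F_\theta)\le\delta$. Suppose that $a$ minimizes $E_G[L(Z;a,b)]+p(a)$ to within $\eta$, where $p$ satisfies (P), and put $\mu=\lambda+\sqrt\eta$. If $\Delta,\delta,\mu\le c$, then*
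$$|a-\theta|\le C\big(\sqrt{\delta\Delta}+\delta+\mu+\Delta^2\big).$$

In the first stage we use the exponential squared loss $1-\exp(-r_a^2/2)$ (Wang *et al.* [16]). In each stage $j\ge2$ we use $L(Z;a,a_{j-1})$.

**Proposition 2.** *These losses satisfy (A1). Suppose that every penalty satisfies (P), that $D_s(G,F_\theta)\le\delta\le c$, and that $\lambda+\sqrt\eta\le c$. Then, for every $k$, every $\eta$-solution at $G$ satisfies*
$$|a_k-\theta|\le C\big(\delta^{1-2^{-k}}+\lambda+\sqrt\eta\big).$$

**Corollary 1.** *Draw $n\ge4$ observations from $F_\theta$, $\theta\in\Theta_s$, and let an adversary replace at most $\varepsilon n$ of them. Apply the estimator to the resulting empirical distribution, with the constraint $a\in\Theta_s$ as penalty and $\eta\le1/n$. Let $t>0$ and suppose that*
$$\delta_n=\varepsilon+\sqrt{\{s\log(ed/s)+t\}/n}\le c.$$
*With probability at least $1-e^{-t}$, we have $|a_k-\theta|\le C\delta_n^{1-2^{-k}}$ for all $k$. In particular, $|a_k-\theta|\le C\delta_n$ for $k\ge\log_2\log_2n$.*

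The last rate is minimax among all estimators (Gao [7]). The procedure requires neither $\varepsilon$ nor a bound on $|\theta|$.

### 3.2. Unknown design

Lemma 1 uses the rotational symmetry of the design. Without it, we raise the threshold in the weights. Let $L_R$ be (3.1) with $R|a-b|$ in place of $|a-b|$.

**Proposition 3.** *Replace the Gaussian assumptions on $F_\theta$ as follows. The error is independent of $x$ and has a bounded symmetric unimodal density. For all unit $v$, $E(x^Tv)^2\ge1/K$ and $E(x^Tv)^4\le K$. Put*
$$\tau(R)=\sup_{|v|=|v'|=1}E\big[(x^Tv')^2\,1\{|x^Tv|>R\}\big].$$
*In the setting of Lemma 1 with the loss $L_R$, if $R\ge C$ and $\Delta,R\delta,\mu\le c$, then*
$$|a-\theta|\le C\big(\sqrt{R\delta\Delta}+R\delta+\mu+\sqrt{\tau(R)}\,\Delta\big).$$
*The conclusion of Proposition 2 for $k=1$ also remains valid. Here the constants depend only on $K$ and the error distribution.*

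For sub-Gaussian designs, an $R$ of order $\sqrt{\log(1/\delta)}$ gives $\tau(R)\le\delta$. Proposition 2 then holds with $\delta\sqrt{\log(1/\delta)}$ in place of $\delta$, so the exponents are unchanged. With fourth moments alone, $\tau(R)\le K/R^2$. A large constant $R$ then gives $|a-\theta|\le\Delta/2+C(\delta+\mu)$, and $O(\log(1/\delta))$ stages reach order $\delta+\mu$.

## 4. Connections to bounded influence estimation

Lemma 1 has a simple meaning in terms of influence. Take $\mu=0$, and suppose that along a contamination path the pilot has bias at most $\gamma\varepsilon$, with $\gamma\ge1$. For small $\varepsilon$, the next stage has bias at most $C\sqrt\gamma\,\varepsilon$. So at most the square root of the pilot's influence is passed on. The affine formula in Lemma 3 of [2] does not apply, because (3.1) is not differentiable at $a=b$.

The classical protection against leverage points is to let the loss depend on the whole vector $x$ (Hampel *et al.* [9]). Such losses lie outside (2.1), so one may hope that they make a second stage unnecessary. Consider the one-stage criteria
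$$E_G[\rho(x,r_a)]+p(a),\qquad a\in\Theta_s.\tag{4.1}$$
Here $\rho(x,\cdot)$ is even, nondecreasing on $[0,\infty)$, zero at zero, and Lipschitz uniformly in $x$. The penalty satisfies $0=p(0)\le p\le\infty$. This class covers Mallows and Schweppe weighting, with monotone or redescending scores.

**Proposition 4.** *For $1\le s\le d$ and $0<\varepsilon\le1/2$, the infimum of the maximum bias (2.2) over the estimators (4.1) is, up to absolute constants,*
$$\min\Big\{\varepsilon\sqrt{s\log(ed/s)},\ \sqrt\varepsilon\Big\}.$$

When $s\log(ed/s)\gg\varepsilon^{-1/2}$, the two-stage estimator of Section 3 therefore has a smaller order of bias than every estimator (4.1). When $s\log(ed/s)\ge1/\varepsilon$, leverage weights do not improve the one-stage order at all.

## 5. Discussion

For residual-based M-estimators, the number of stages determines the best order of the bias. Refining the penalty cannot improve the exponent, while each suitable new stage halves its distance to one.

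Theorem 1 has three limits. It concerns the bias (2.2), so it does not exclude a gain that requires exact minimization and vanishes under every positive tolerance. It does not cover several stages combined with weights that depend on the whole of $x$. Finally, it counts minimizations and says nothing about their cost, since (3.1) is nonconvex in $a$. We also do not know the correct dependence of the constant on $k$.

## 6. Proofs

For a subspace $V\subset\mathbb R^d$, let $P_V$ be the orthogonal projection onto $V$. The *$V$-marginal* of a distribution is the law of $(y,P_Vx)$. Put $H_0=N(0,4I_{d+1})$. The letter $N$ denotes a standard normal variable.

### Three auxiliary lemmas

**Lemma 2.** *Let $\dim V\le2k$, let $\theta,\theta'$ be unit vectors, and let $g\ge0$ be an $H_0$-integrable function of $(y,P_Vx)$. For an absolute constant $C_0\ge1$,*
$$|E_\theta g-E_{\theta'}g|\le C_04^k\,|P_V(\theta-\theta')|\,E_{H_0}g.$$

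*Proof.* In orthonormal coordinates, the $V$-marginal of $F_\theta$ is centered Gaussian with covariance
$$\Sigma_w=\begin{pmatrix}2&w^T\\ w&I\end{pmatrix},\qquad w=P_V\theta.$$
For $|w|\le1$, its eigenvalues lie in $[1/3,3]$ and its determinant is at least one. Let $f_w$ be its density, and let $f$ be the density of the $V$-marginal of $H_0$. Then
$$f_w(z)\le2^{2k+1}e^{-|z|^2/24}f(z),\qquad|\nabla_w\log f_w(z)|\le C(1+|z|^2).$$
Hence $|\nabla_wf_w|\le C_04^kf$. Integrate along the segment from $P_V\theta$ to $P_V\theta'$. ∎

**Lemma 3.** *Let $\ell$ vanish at zero, be nonincreasing on $(-\infty,0]$ and be nondecreasing on $[0,\infty)$. If $\sigma'\ge2\sigma>0$ and $|m'-m|\le\sigma'/2$, then*
$$E\ell(m'+\sigma'N)\ge\tfrac17E\ell(m+\sigma N).$$

*Proof.* For $t\ge0$, the set $\{\ell>t\}$ is a union of at most two disjoint half-lines. By symmetry it suffices to compare the probabilities of a half-line $(\tau,\infty)$. With $z=(\tau-m)/\sigma$,
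$$(\tau-m')/\sigma'\le\max\{z,0\}/2+1/2\le\max\{z,1\}.$$
Finally, $P(N>\max\{z,1\})\ge P(N>1)P(N>z)$ and $P(N>1)>1/7$. ∎

We say that a sphere has *rank* $q$ if it is a full sphere in an affine subspace of dimension $q$. A sphere of rank one consists of two points.

**Lemma 4.** *Let $S$ be a sphere of rank $q\ge2$ and radius $R$. Let $\theta^\circ\in S$, $|v|=1$ and $0<\gamma\le R$. Then $S$ contains a sphere of rank $q-1$ and radius at least $\sqrt{\gamma R}$ on which $v^T\theta$ is constant and within $\gamma$ of $v^T\theta^\circ$. Also, any given linear form is constant on some sphere in $S$ of rank $q-1$ and radius $R$.*

*Proof.* Let $o$ be the center of $S$. Choose a unit vector $v_0$ parallel to the affine hull of $S$ such that the projection of $v$ on the directions of that hull is a multiple of $v_0$. Choose $t$ within $\gamma$ of $v_0^T(\theta^\circ-o)$ with $|t|\le R-\gamma$. The section $v_0^T(\theta-o)=t$ has squared radius at least $R^2-(R-\gamma)^2\ge\gamma R$. For the last claim take the section with $t=0$. ∎

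### Proof of Proposition 1

We may assume $M,A\ge1$. Set
$$\delta_j=\varepsilon16^{-j},\qquad\bar\delta=\sum_{j=1}^k\delta_j,\qquad\gamma=\frac{\delta_k}{14C_04^k}.$$
We shall construct distributions $H_1,\dots,H_k$ and use
$$G_\theta=(1-\bar\delta)F_\theta+\sum_{j=1}^k\delta_jH_j\in\mathcal F_\varepsilon(\theta).$$
Before the construction, define $t_{k+1}=1$ and, for $j=k,\dots,1$,
$$\zeta_j=\frac{\eta}{4Mt_{j+1}},\qquad t_j=t_{j+1}+2+\Big(1+\frac{4A}{\zeta_j}\Big)\Big(1+\frac{2(1+A)}{\zeta_j}\Big).$$
Call a distribution *$(V,t)$-admissible* if it has the same $V$-marginal as $H_0$ and satisfies $E|x^Tv|\le t$ for all unit $v$.

Let $V_0=\{0\}$, and let $S_0$ be the unit sphere in the first $2k+1$ coordinates. We construct $a_j$, $H_j$, increasing subspaces $V_j$ and decreasing spheres $S_j$ with the following properties.

1. $V_j$ contains $a_1,\dots,a_j$ and has dimension at most $2j$. The distribution $H_j$ is $(V_{j-1},t_j)$-admissible.
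2. $S_j$ has rank $2(k-j)+1$ and radius at least $\gamma^{1-2^{-j}}$. The map $P_{V_j}$ is constant on $S_j$.
3. $(a_1,\dots,a_j)$ is an $\eta$-solution of the first $j$ stages at $G_\theta$, for every $\theta\in S_j$ and all $(V_j,t_{j+1})$-admissible $H_{j+1},\dots,H_k$.

Suppose that this has been done up to $j-1$, and write $V=V_{j-1}$. We consider only candidates $a$ at which $p_j$ is finite, so $|a|\le A$. Define
$$\ell_a(Z)=\rho_j(r_a;\cdots)-\rho_j(0;\cdots)\in[0,M|r_a|],$$
where the dots stand for the remaining arguments in (2.1).

The term $\rho_j(0;\cdots)$ depends on $Z$ only through $(y,P_Vx)$. The $V$-marginal of $G_\theta$ is the same for all $\theta\in S_{j-1}$ and all $(V,t_j)$-admissible $H_j,\dots,H_k$. Therefore
$$\Lambda_j(a;G_\theta)=q(a)+(1-\bar\delta)E_\theta\ell_a+\sum_{l\ge j}\delta_lE_{H_l}\ell_a,\tag{6.1}$$
where $q$ does not depend on these choices. The expectations in (6.1) are bounded over $|a|\le A$, so $q$ is bounded below by (A2).

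*Step 1: choice of a target.* Suppose first that some candidate satisfies $\operatorname{dist}(a,V)\ge\zeta_j$. Let
$$m=\inf\Big\{q(a)+(1-\bar\delta)E_\theta\ell_a+\frac{\delta_j}7E_{H_0}\ell_a:\ \theta\in S_{j-1},\ \operatorname{dist}(a,V)\ge\zeta_j\Big\}.$$
Choose $(\theta^\circ,a^\circ)$ attaining $m$ to within $\eta/4$. Put $W=V+\mathbb Ra^\circ$, and let $v$ be the unit vector along $a^\circ-P_Va^\circ$.

Lemma 4 gives a sphere $S'\subset S_{j-1}$, of rank one less and radius at least $\gamma^{1-2^{-j}}$, on which $P_W$ is constant and
$$|P_W(\theta-\theta^\circ)|\le\gamma.\tag{6.2}$$

*Step 2: the contamination.* To define $H_j$, draw $(y,P_Vx)$ from the $V$-marginal of $H_0$ and put
$$\xi=\frac{y-(P_Vx)^Ta^\circ}{\operatorname{dist}(a^\circ,V)},\qquad x=P_Vx+\xi v+\frac{4A}{\zeta_j}(1+|\xi|)X',$$
where $X'$ is an independent standard normal vector in $W^\perp$. Then $r_{a^\circ}=0$ almost surely, so $E_{H_j}\ell_{a^\circ}=0$. Since $E|\xi|\le2(1+A)/\zeta_j$, the distribution $H_j$ is $(V,t_j)$-admissible.

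Let $\operatorname{dist}(a,W)\ge\zeta_j$, and condition on $(y,P_Vx)$. Under $H_0$, the residual $r_a$ is normal with a positive standard deviation of at most $2A$. Under $H_j$ it is normal with standard deviation at least $4A(1+|\xi|)$, and its mean differs by at most $A|\xi|$. Lemma 3 gives
$$E_{H_j}\ell_a\ge\tfrac17E_{H_0}\ell_a.\tag{6.3}$$

*Step 3: candidates far from $W$ can be discarded.* From now on, let $\theta\in S'$ and let $H_{j+1},\dots,H_k$ be $(W,t_{j+1})$-admissible. By (6.1), (6.3) and $\ell_a\ge0$,
$$\Lambda_j(a;G_\theta)\ge m\qquad\text{if }\operatorname{dist}(a,W)\ge\zeta_j.$$
The function $\ell_{a^\circ}$ depends only on $(y,P_Wx)$. Lemma 2 and (6.2) therefore give
$$\Lambda_j(a^\circ;G_\theta)\le q(a^\circ)+(1-\bar\delta)E_{\theta^\circ}\ell_{a^\circ}+\Big(C_04^k\gamma+\sum_{l>j}\delta_l\Big)E_{H_0}\ell_{a^\circ}.$$
The coefficient in parentheses is at most $\delta_j/14+\delta_j/15<\delta_j/7$. So the right side is at most $m+\eta/4$. Let $\mathcal N$ be the set of candidates with $\operatorname{dist}(a,W)<\zeta_j$. It contains $a^\circ$, and hence
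$$\inf_{\mathcal N}\Lambda_j(\cdot\,;G_\theta)\le\inf\Lambda_j(\cdot\,;G_\theta)+\eta/4.\tag{6.4}$$

If no candidate satisfies $\operatorname{dist}(a,V)\ge\zeta_j$, take $W=V$ and $H_j=H_0$. Let $S'\subset S_{j-1}$ be any sphere of the same radius and of rank one less. Then $\mathcal N$ contains all candidates, and (6.4) is trivial.

*Step 4: a common output.* For $a\in\mathcal N$, define $\tilde\ell_a$ from $\ell_a$ by replacing the first argument $r_a$ of $\rho_j$ with $r_{P_Wa}$. This function depends only on $(y,P_Wx)$, and
$$|\ell_a-\tilde\ell_a|\le M|x^T(a-P_Wa)|.$$
Put
$$\tilde\Lambda(a)=q(a)+(1-\bar\delta)E_\theta\tilde\ell_a+\delta_jE_{H_j}\ell_a+\sum_{l>j}\delta_lE_{H_0}\tilde\ell_a.$$
It depends neither on $\theta\in S'$ nor on $H_{j+1},\dots,H_k$. By admissibility,
$$|\Lambda_j(a;G_\theta)-\tilde\Lambda(a)|\le M\zeta_jt_{j+1}=\eta/4,\qquad a\in\mathcal N.$$
Choose $a_j$ to minimize $\tilde\Lambda$ over $\mathcal N$ to within $\eta/4$. By (6.4), it minimizes $\Lambda_j(\cdot\,;G_\theta)$ to within $\eta$, simultaneously for all the choices under consideration.

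Set $V_j=W+\mathbb Ra_j$. By the last part of Lemma 4, there is $S_j\subset S'$, of the same radius and of rank one less, on which $a_j^T\theta$ is constant. Properties 1 and 2 follow. Every $(V_j,t_{j+1})$-admissible distribution is both $(W,t_{j+1})$-admissible and $(V_{j-1},t_j)$-admissible. Step 4 and the induction hypothesis thus give property 3.

At the end, $S_k$ consists of two unit vectors at distance at least $2\gamma^{1-2^{-k}}$. Since $\gamma=\varepsilon/(14C_064^k)$, the proposition follows. ∎

### Proof of Lemma 1

Write $a-b=hv$ with $h\ge0$ and $|v|=1$, and put $w=\theta-b$. Let $\psi(t)=\max\{-1,\min\{t,1\}\}$. Then
$$L(Z;a,b)=-\int_0^h\operatorname{sgn}(r_b-tx^Tv)\,\psi(x^Tv)\,\mathrm dt.\tag{6.5}$$
We have $\psi(t)=\int_0^1(1\{t>z\}-1\{t<-z\})\,\mathrm dz$. The integrand in (6.5) is therefore an average of signed sums of four indicators of sets in the definition of $D_s$. With $Q(a)=E_\theta L(Z;a,b)$, this gives $|E_GL(Z;a,b)-Q(a)|\le4\delta h$. Comparing $a$ with $\theta$, we obtain
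$$Q(a)-Q(\theta)\le4\delta(h+\Delta)+\lambda|a-\theta|+\eta.\tag{6.6}$$

Under $F_\theta$, the variables $r_b-tx^Tv$ and $x^Tv$ are jointly normal with correlation
$$\varrho(t)=\frac{v^Tw-t}{\sqrt{1+|w-tv|^2}}.$$
Thus $Q(a)=-\int_0^h\Gamma(\varrho(t))\,\mathrm dt$, where
$$\Gamma(\varrho)=E\Big[\Big\{2\Phi\big(\varrho N/\sqrt{1-\varrho^2}\big)-1\Big\}\psi(N)\Big].$$
The function $\Gamma$ is odd, increasing and bounded. A Taylor expansion gives $|\Gamma(\varrho)-\kappa\varrho|\le C|\varrho|^3$, with $\kappa=2\Phi'(0)E[N\psi(N)]>0$. In particular, $c\varrho\le\Gamma(\varrho)\le C\varrho$ on $[0,1)$. Also $|\varrho(t)-(v^Tw-t)|\le|w-tv|^3$. Integrating yields
$$\Big|Q(a)-\frac\kappa2\big(|a-\theta|^2-\Delta^2\big)\Big|\le C(h+\Delta)^4.\tag{6.7}$$

It remains to bound $h$. We always have $\varrho(t)\le\Delta$, and $-\varrho(t)\ge c\min\{t,1\}$ for $t\ge2\Delta$. If $h\ge4\Delta$, it follows that $Q(a)\ge c\min\{h^2,h\}-C\Delta^2$. Moreover $Q(\theta)\le0$, since for $a=\theta$ the correlation is nonnegative on $[0,\Delta]$. So for $h\ge4\Delta$, (6.6) gives
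$$c\min\{h^2,h\}\le C\Delta^2+5(\delta+\lambda)h+\eta.$$
When $\Delta,\delta,\mu$ are small enough, this excludes $h>1$. In all cases we conclude that $h\le C(\Delta+\delta+\mu)$.

Now apply (6.7) at $a$ and at $\theta$, and use (6.6):
$$\frac\kappa2|a-\theta|^2\le C(\Delta+\delta+\mu)^4+C\delta(\Delta+\delta+\mu)+\lambda|a-\theta|+\eta.$$
Solving this inequality proves the lemma. ∎

### Proof of Proposition 2

The first loss clearly satisfies (A1). For (3.1), fix $h=|a-b|$ and assume by symmetry that $r_b\ge0$. For $r_a\ge0$, the loss is $r_a-r_b$ clipped to $[-h,h]$. For $r_a\le0$, it equals $|r_a|-r_b$ when $|r_a|+r_b\le h$, and $h(|r_a|-r_b)/(|r_a|+r_b)$ otherwise. It therefore has the required monotonicity, is 2-Lipschitz in $r_a$, and is bounded by $h$.

Put $\Delta_j=|a_j-\theta|$, $\beta_j=\delta^{1-2^{-j}}$ and $\mu=\lambda+\sqrt\eta$. The function $\exp(-r^2/2)$ is a mixture of indicators of intervals, and
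$$E_\theta\exp(-r_a^2/2)=(2+|a-\theta|^2)^{-1/2}.$$
Comparing $a_1$ with $\theta$ gives
$$c\min\{\Delta_1^2,1\}\le2\delta+\lambda\min\{\Delta_1,1\}+\eta.\tag{6.8}$$
Hence $\Delta_1\le C(\beta_1+\mu)$ when $\delta$ and $\mu$ are small.

Suppose that $\Delta_{j-1}\le K(\beta_{j-1}+\mu)$ for some $j\ge2$. We have $\sqrt{\delta\beta_{j-1}}=\beta_j$, $\delta\le\beta_j$ and $\beta_{j-1}^2\le\delta^{1/4}\beta_j$. Lemma 1 therefore gives
$$\Delta_j\le C\big(2\sqrt K+1+2K^2\max\{\delta^{1/4},\mu\}\big)(\beta_j+\mu).$$
First choose an absolute $K$ that covers $j=1$ and satisfies $C(2\sqrt K+2)\le K$. Then take $\delta$ and $\mu$ so small that $2K^2\max\{\delta^{1/4},\mu\}\le1$ and that Lemma 1 applies whenever $\Delta\le K(\beta_1+\mu)$. These requirements do not involve $j$, so the induction closes. ∎

### Proof of Theorem 1

In Proposition 1, the point $a_k$ is at distance at least $|\theta-\theta'|/2$ from one of $\theta$ and $\theta'$. This gives the lower bound.

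For the upper bound, use Proposition 2 with the constraint $a\in\Theta_s$, $|a|\le1$, as the penalty at every stage. Then (A2) holds and $\lambda=0$. Take $\delta=\varepsilon$ and let $\eta\downarrow0$. For $\varepsilon$ above an absolute constant, the trivial bound $2$ suffices. ∎

### Proof of Corollary 1

The halfspaces in the definition of $D_s$ form a union of $\binom d{\min\{2s,d\}}$ classes, each of VC dimension at most $2s+2$. By Sauer's lemma, their pairwise intersections have VC dimension at most $Cs\log(ed/s)$.

Over a class of VC dimension $\nu$, the empirical measure deviates from its expectation by at most $C\sqrt{(\nu+t)/n}$ with probability at least $1-e^{-t}$ (Boucheron *et al.* [4]). Replacing $\varepsilon n$ points adds at most $\varepsilon$. Proposition 2 thus applies with $\delta=C\delta_n$ and $\sqrt\eta\le\delta_n$. Finally, $\delta_n\ge1/n$, so $\delta_n^{-2^{-k}}\le2$ when $2^k\ge\log_2n$. ∎

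### Proof of Proposition 3

We keep the notation of the proof of Lemma 1, with $L_R$ in place of $L$. The function $\psi$ is now clipped at $R$, so (6.6) holds with $R\delta$ in place of $\delta$.

Put $g(t)=E[|u-t|-|u|]$. The assumptions on the error give $c\min\{t^2,|t|\}\le g(t)\le Ct^2$. Let $\omega_a=\min\{1,R/|x^Tv|\}$ be the weight of the candidate $a$, with $\omega_b=1$. Then
$$Q(a)-Q(\theta)=E\big[\omega_a\,g(x^T(a-\theta))\big]+E\big[(\omega_\theta-\omega_a)\,g(x^Tw)\big].$$
The second term is at least $-C\tau(R)\Delta^2$, because $\omega_\theta-\omega_a\ge-1\{|x^Tv|>R\}$.

Put $\Delta'=|a-\theta|$. By the Paley–Zygmund inequality, $|x^T(a-\theta)|\ge c\Delta'$ with probability at least $2c$. For large $R$, $P(\omega_a<1)\le c$. The first term is therefore at least $c\min\{\Delta'^2,\Delta'\}$. Since $h\le\Delta+\Delta'$,
$$c\min\{\Delta'^2,\Delta'\}\le C\tau(R)\Delta^2+4R\delta(2\Delta+\Delta')+\lambda\Delta'+\eta.$$
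The smallness conditions exclude $\Delta'>1$, and the stated bound follows.

For the first stage, write the error law as a mixture of uniform laws on $[-U,U]$. For $t\ge0$,
$$-\frac{\mathrm d}{\mathrm dt}Ee^{-(u-t)^2/2}=E\Big[e^{-(t^2+U^2)/2}\,\frac{\sinh(tU)}U\Big]\ge c\,te^{-t^2/2}.$$
The excess risk given $x$ is thus at least $c\min\{(x^T(a-\theta))^2,1\}$. The Paley–Zygmund bound again gives (6.8). ∎

### Proof of Proposition 4

Let $K(x)$ be the Euclidean norm of the $s$ coordinates of $x$ that are largest in absolute value. Let $v(x)\in\Theta_s$ be the corresponding unit vector, so that $x^Tv(x)=K(x)$. Put $\chi=\sqrt{s\log(ed/s)}$. We use the standard estimate $c\chi\le EK(x)\le C\chi$ for $x\sim N(0,I_d)$ (Gordon *et al.* [8]). Splitting a vector into two $s$-sparse parts gives
$$|x^T(a-\theta)|\le\sqrt2\,K(x)\,|a-\theta|,\qquad a,\theta\in\Theta_s.\tag{6.9}$$

*Upper bound.* Proposition 2 with $k=1$ gives the bound $C\sqrt\varepsilon$. For the other bound, take $\rho(x,r)=|r|/\max\{1,K(x)\}$ with the constraint $|a|\le1$.

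With probability at least $1/2$, both $|x^T(a-\theta)|\ge|a-\theta|/2$ and $K(x)\le C\chi$. The excess risk under $F_\theta$ is therefore at least $c|a-\theta|^2/\chi$. By (6.9), the contamination can offset at most $\sqrt2\,\varepsilon|a-\theta|$ of it. The bias is thus at most $C\varepsilon\chi$.

*Lower bound.* Fix $\beta\in(0,1]$ and put $m(x)=d^{-1}\sum_i(x_i^2+x_i^6)$. Let $\Pi$ be the probability measure with density
$$\frac{m(x)}{J\min\{\beta K(x)/2,1\}}$$
with respect to $N(0,I_d)$, where $J$ is the normalizing constant.

The function $K$ is 1-Lipschitz, so Gaussian concentration gives $P(K<EK/2)\le e^{-c\chi^2}$. Also $m/K\le d^{-1}\sum_i(|x_i|+|x_i|^5)$. Splitting at $K=EK/2$ and using the Cauchy–Schwarz inequality gives $E[m/K]\le C/\chi$. Hence
$$J\le C\{1+1/(\beta\chi)\}.\tag{6.10}$$

Let $\pi$ be the law of $v(x)$ under $\Pi$. It is invariant under permutations and sign changes of the coordinates. By the Khintchine and Jensen inequalities, for each fixed $x$,
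$$\int\{(x^Tv)^2+(x^Tv)^6\}\,\pi(\mathrm dv)\le15\,m(x).\tag{6.11}$$

Given $v$, take $\theta=\beta v$ and define the contamination $H_v$ as follows. Draw $x$ from $\Pi$ conditionally on $v(x)=v$. Put $y=-Y$, where $Y$ is independent of $x$ with density $2(1+t)^{-3}$ on $(0,\infty)$. For $\pi$-almost every $v$, this distribution has a finite first moment.

Let $a\in\Theta_s$ satisfy $|a-\theta|\le\beta/4$. By (6.9), $x^Ta\ge\beta K(x)/2$ under $H_v$. Shifting a centered normal variable increases its absolute value stochastically, and $p(a)\ge p(0)$. So the criterion (4.1) at $a$ exceeds its value at $0$ by at least
$$T(v)=\varepsilon E_{H_v}\big[\rho(x,Y+\beta K(x)/2)-\rho(x,Y)\big]-E\big[\rho(x,u+\beta x^Tv)-\rho(x,u)\big],$$
where the last expectation is under the model.

Write $\rho(x,r)=\int1\{|r|>t\}\,\nu_x(\mathrm dt)$, and put $\omega(t)=\min\{t,t^{-3}\}$. For $z\ge0$,
$$P(Y\le t<Y+z)\ge2\min\{t,z\}(1+t)^{-3}\ge c\min\{z,1\}\,\omega(t).$$
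The function $z\mapsto P(|u+z|>t)$ is even, with second derivative $-\Phi''(t-z)-\Phi''(t+z)$. This derivative is bounded in absolute value both by $Ct$ and by $C(1+|z|)^3(1+t)^{-3}$. Thus
$$P(|u+z|>t)-P(|u|>t)\le C(z^2+z^6)\,\omega(t).$$
These two bounds, the definition of $\Pi$ and (6.11) give
$$\int T\,\mathrm d\pi\ge\Big(\frac{c\varepsilon}J-C\beta^2\Big)\,E\Big[m(x)\int\omega\,\mathrm d\nu_x\Big].$$
The last expectation is finite because $\rho$ is uniformly Lipschitz.

Take $\beta=c'\min\{\varepsilon\chi,\sqrt\varepsilon\}$ with $c'$ small. By (6.10), the right side is nonnegative. So $T(v)\ge0$ on a set of positive $\pi$-measure. For such a $v$, no candidate within $\beta/4$ of $\theta$ does better than $0$, which is at distance $\beta$ from $\theta$. For every $\eta>0$ there is therefore an $\eta$-solution at distance at least $\beta/4$ from $\theta$. ∎
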